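\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{EXAMPLE}[section]

\newcommand{\cg}{\texttt{cgalg}}
\newcommand{\cgS}{\texttt{cgalg}$^{\Sigma}$}
\newcommand{\from}{\mathrel{:\!-}}
\newcommand{\ch}{\mathit{chase}_{\Sigma}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Database Reformulation by Unchase:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chirkova and Genesereth stated in 2005 that their view-selection algorithm
\cg, run on the \emph{unchase} of a conjunctive query, is sound under
functional and inclusion dependencies, and is complete if the unchased query
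has no self-joins. This theorem cannot be proved as stated. Completeness fails
for one functional dependency, and it fails for two acyclic inclusion
dependencies. We give short proofs of corrected statements, for one query on
finite databases, size-monotonic costs, and rewritings that use each view once.
If unchase is replaced by a semantic reduction, which never enlarges the query,
then \cg\ is complete for every set of inclusion dependencies and for every
acyclic set of tuple-generating dependencies, even with self-joins. For
functional dependencies together with acyclic tuple-generating dependencies, it
is complete if run on the chase with its equivalence test made under the
dependencies. For functional and arbitrary inclusion dependencies together, the
problem is undecidable.
\end{abstract}

\section{Introduction}

A query can often be answered more cheaply from stored views than from the base
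relations. \emph{Database reformulation} asks for the best such views within a
storage limit. Integrity constraints enlarge the choice, because a rewriting
then has to be correct only on the databases that satisfy them.

Chirkova and Genesereth~\cite{CG05} proposed to handle a set $\Sigma$ of
constraints by preprocessing. Their \emph{unchase} turns a query $Q$ into a query
$Q_{u,\Sigma}$ that is no larger, and this query is passed to \cg, an algorithm
that ignores constraints. They allow $\Sigma$ to consist of functional
dependencies (fds), possibly with inclusion dependencies (ids) or strongly
acyclic tuple-generating dependencies (tgds), and they make two claims.
\begin{itemize}
\item The \emph{equivalence claim} \cite[Theorem~4.1]{CG05}: two queries are
equivalent under $\Sigma$ exactly when their unchase results are equivalent
without dependencies.
\item The \emph{main theorem} \cite[Theorem~4.2]{CG05}: \cg\ on $Q_{u,\Sigma}$ is
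sound, and it is complete when $Q_{u,\Sigma}$ has no self-joins.
\end{itemize}
Both claims are false, so we cannot offer a proof of the main theorem at its
stated strength. Ordinary normalization already refutes it.

\begin{example}\label{ex:fd}
Let $Q$ be $q(X,Y,Z) \from p(X,Y,Z)$, and let $\Sigma$ say that the first
attribute of $p$ determines the second. Then $Q_{u,\Sigma}=Q$. Take
$p=\{(1,1,1),(1,1,2),(1,1,3)\}$ and storage limit $8$. The size of a relation is
its number of entries, and a query costs the total size of the relations it
reads, so $Q$ costs $9$. The views
\[
v_1(X,Y) \from p(X,Y,Z), \qquad v_2(X,Z) \from p(X,Y,Z)
\]
have sizes $2$ and $6$. Their join is equivalent to $Q$ under $\Sigma$ and costs
$8$.

However, \cg\ accepts a rewriting only if $Q$ has a containment mapping into its
expansion. This needs a view that exports all three columns of $p$, and such a
view has size $9$. So \cg\ accepts nothing and misses the improvement.
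\hfill$\Box$
\end{example}

We determine what can be kept. For one query, size-monotonic costs, and
rewritings that use each view once, we prove the following.
\begin{itemize}
\item The soundness half of the main theorem holds (Section~\ref{sec:cgalg}).
\item Both claims fail for acyclic ids. For fds together with arbitrary ids, no
algorithm can repair either claim (Section~\ref{sec:limits}).
\item With a semantic \emph{reduction} in place of unchase, the equivalence claim
holds for acyclic tgds. The main theorem then holds for acyclic tgds, and also
for arbitrary ids. These results allow self-joins, but no fds
(Sections~\ref{sec:acyclic}--\ref{sec:main}).
\item For fds alone, the main theorem holds once \cg\ tests equivalence under
$\Sigma$. This extends to fds with acyclic tgds if \cg\ is run on the chase
(Section~\ref{sec:fds}).
\end{itemize}
The completeness proofs replace each view of a given rewriting by a projection of
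the \emph{whole} query body, and show that the projection is no larger than the
view. They use no result of~\cite{CG05}. In particular, they need no confluence
of unchase steps and no separation of fds from ids.

\subsection*{Related work}

The paper~\cite{CG05} is an extended abstract that only outlines its arguments.
We know of no later proof or correction of the two claims.

Our tools have the following origins. Reduction is a variant of the
$\Sigma$-minimality and backchase of Deutsch, Popa, and Tannen~\cite{DPT06}; see
also \cite[Definition~3.1]{CG09}. Gottlob, Orsi, and Pieris~\cite{GOP14}
eliminate implied subgoals under tgds with one atom on the left. Composing two
homomorphisms to obtain a permutation of a minimal query is the argument of
Chandra and Merlin~\cite{CM77}.

In view selection without dependencies, dividing the query subgoals among the
views is a standard method~\cite{ACGP07}. Views with the whole query body are the
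full-reducer views of Chirkova, Li, and Li~\cite{CLL06}. That work is the closest
to our completeness proofs, which show that such views still suffice under
dependencies.

Finite databases that imitate an infinite chase for all small queries are due to
Rosati~\cite{Ros11}; see also~\cite{BGO14,BDF20}. We need only a weaker property,
and we obtain it from the direct product that Fagin~\cite{Fag82} used for
Armstrong databases.

\section{Preliminaries}

\subsection{Basic definitions}

Schemas, databases, and sets of dependencies are finite. Queries are safe
conjunctive queries under set semantics and may contain constants. We use the
same letter for a query and for its set of subgoals. A finite set of atoms is also
regarded as a database, with its variables as values.

Homomorphisms fix constants. A \emph{match} of a set of atoms is a homomorphism
from it into a database. A \emph{containment mapping} is a homomorphism between
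query bodies that carries head to head. We have $P\sqsubseteq Q$ exactly when
there is a containment mapping from $Q$ to $P$~\cite{CM77}.

\subsection{Dependencies and chase}

Let $\phi$ be a nonempty conjunction of atoms and $\psi$ an atom. As
in~\cite{CG05}, an \emph{fd} has the form $\phi\to X=Y$, a \emph{tgd} has the form
$\phi\to\exists\bar Y\,\psi$, and an \emph{id} is a tgd in which $\phi$ is one
atom. A set of tgds is \emph{acyclic} if the relation names can be ranked so that,
in each tgd, $\psi$ has higher rank than every atom of $\phi$. This includes the
strongly acyclic sets of~\cite{CG05}.

A \emph{$\Sigma$-database} is one that satisfies $\Sigma$. We write
$\sqsubseteq_\Sigma$ and $\equiv_\Sigma$ for containment and equivalence on all
$\Sigma$-databases. Evaluating both queries on $M$ gives the following fact.
\begin{quote}
\textbf{(H)} If $P\sqsubseteq_\Sigma Q$ and $M\supseteq P$ is a $\Sigma$-database,
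then some homomorphism $Q\to M$ carries the head of $Q$ to the head of $P$.
\end{quote}

The \emph{chase} repairs violations of $\Sigma$ in a query body. It equates terms
for an fd, and adds an atom with fresh existential variables for a tgd. For fds
and acyclic tgds it terminates~\cite{FKMP05}. It may \emph{fail} by equating two
constants, in which case $Q$ is empty on all $\Sigma$-databases. Otherwise its
result $\ch(Q)$ is a $\Sigma$-database, and $\ch(Q)\equiv_\Sigma Q$.

The \emph{unchase} of~\cite{CG05} first applies tgds backwards for as long as
possible. A step deletes a subgoal $\mu(\psi)$ when $\mu(\phi)$ lies among the
other subgoals and $\mu$ sends the existential variables to distinct variables
that occur neither in the head nor in another subgoal.\footnote{Distinctness is
not stated in~\cite{CG05}, but we take it to be intended. Without it,
$p(X)\to\exists Y,Z\,r(X,Y,Z)$ would wrongly delete the second subgoal of
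$p(X),r(X,U,U)$.} Chasing the outcome with the fds gives $Q_{u,\Sigma}$.

\subsection{Views and database reformulation}\label{sec:views}

An input consists of a query $Q$, a set $\Sigma$, a $\Sigma$-database $\D$, and a
storage limit $L$. A \emph{rewriting} is a query
\begin{equation}\label{eq:R}
R:\quad q(\bar t) \from v_1(\bar t_1),\dots,v_k(\bar t_k)
\end{equation}
over conjunctive views $V_1,\dots,V_k$. Throughout, \emph{the view names in a
rewriting are distinct}. The same assumption is made in
\cite[Proposition~2.2]{CG05} for the correctness of \cg\ without dependencies.
View heads list distinct variables. This loses nothing, since a constant or
repeated column can be dropped after unifying the corresponding terms in $R$.

The \emph{expansion} $R^{exp}$ has body $P_1\cup\dots\cup P_k$. Here $P_i$ is the
body of $V_i$, with $\bar t_i$ substituted for its head variables and fresh
variables for the others. The rewriting is \emph{admissible} if
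$R^{exp}\equiv_\Sigma Q$ and the sizes of the $V_i(\D)$ add up to at most $L$.

The size of a relation is the total length of its entries, so deleting rows or
columns does not increase it. Costs are \emph{size-monotonic}: the cost of a query
is computed from the sizes of the relations of its subgoals, and is nondecreasing
in each size. We include in this term the convention that writing a subgoal twice
is no cheaper than writing it once. A rewriting \emph{dominates} another if it
needs no more storage and has no higher cost on $\D$. All our negative results use
the sizes and costs of Example~\ref{ex:fd}.

\subsection{The \cg\ algorithm}\label{sec:cgalg}

The algorithm \cite[Section~2.4]{CG05} minimizes its input query to a query $Q'$.
Its candidate views have a subset of $Q'$ as body and any set of the variables of
that subset as head. For each set of candidates that fits in $L$, it joins the
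view heads to form a rewriting $R$ with the head of $Q'$. It \emph{accepts} $R$ if
there is a containment mapping from $Q'$ to $R^{exp}$. It returns the cheapest
accepted rewriting, or $Q'$ if none is cheaper than $Q'$. We write \cgS\ for the
variant that accepts $R$ when $R^{exp}\equiv_\Sigma Q'$.

A run is \emph{sound} if every accepted rewriting is admissible. It is
\emph{complete} if every admissible rewriting is dominated by an accepted one. The
output then costs no more than any admissible rewriting. Our counterexamples
violate even this weaker condition.

\begin{proposition}\label{prop:sound}
For any fds and tgds $\Sigma$, \cg\ is sound when run on a query equivalent to $Q$
under $\Sigma$. In particular, it is sound when run on $Q_{u,\Sigma}$.
\end{proposition}

\begin{proof}
Sending each fresh variable of $R^{exp}$ back to its original is a containment
mapping into $Q'$. So an accepted $R$ has $R^{exp}\equiv Q'\equiv_\Sigma Q$.
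Unchase preserves equivalence under $\Sigma$: its fd steps are chase steps, and
after a tgd step the tgd extends every match of the remaining subgoals to the
deleted one.
\end{proof}

\section{Dependencies and the Limits of Unchase}\label{sec:limits}

\subsection{Inclusion dependencies}

Unchase removes one subgoal at a time, and two redundant subgoals can protect each
other by sharing a variable.

\begin{example}\label{ex:id}
Let $\Sigma$ consist of the strongly acyclic ids $a(X,Y)\to c(X,Y)$ and
$b(X,Y)\to d(X,Y)$. (An fd on an unused relation may be added.) Consider
\begin{align*}
Q_0:\quad q(X,Y) &\from a(X,Z),\ b(Z,Y),\\
Q:\quad q(X,Y) &\from a(X,Z),\ b(Z,Y),\ c(X,U),\ d(U,Y).
\end{align*}
Taking $U=Z$ shows that $Q\equiv_\Sigma Q_0$. No unchase step applies to either
query, and $Q\not\equiv Q_0$. This refutes the equivalence claim.

Now let $N=\{1,2,3\}$, $a=N\times\{1\}$, $b=\{1\}\times N$, $c=d=N\times N$, and
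$L=12$. Copies of $a$ and $b$ give an admissible rewriting of $Q$ of cost $12$. In
an accepted rewriting, $c(X,U)$ maps into the expansion of some view, and this view
must export $X$. If it does not export $U$, then $d(U,Y)$ maps into the same
expansion, so it exports $Y$. Either way the view has at least nine tuples and two
columns, which exceeds $L$. Thus \cg\ returns $Q$, of cost $48$, although $Q$ has
no self-joins. \hfill$\Box$
\end{example}

\subsection{Ids in presence of fds}

Replacing \cg\ by \cgS\ would dispose of Examples~\ref{ex:fd} and~\ref{ex:id}, but
it does not rescue the main theorem.

\begin{example}\label{ex:key}
Let $Q$ be $q(X,Y,Z)\from p(X,Y,Z)$. Let $\Sigma$ say that
$p(X,Y,Z)\to\exists K\,r(K,X,Y)$ and that the first attribute of $r$ is a key.
Again $Q_{u,\Sigma}=Q$. Take $p=\{(1,1,i):1\le i\le4\}$, $r=\{(1,1,1)\}$, and
$L=11$. The join of
\[
v_1(K,X,Y)\from r(K,X,Y), \qquad v_2(K,Z)\from p(X,Y,Z),\ r(K,X,Y)
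\]
gives an admissible rewriting of cost $3+8=11$, while $Q$ costs $12$.

The candidate views mention only $p$. Every relation $p$ extends to a
$\Sigma$-database, so for queries over $p$ alone, $\equiv_\Sigma$ is ordinary
equivalence. As in Example~\ref{ex:fd}, \cgS\ needs a full copy of $p$, which does
not fit. \hfill$\Box$
\end{example}

In fact no algorithm covers the whole class. We use the theorem of Mitchell and of
Chandra and Vardi \cite{Mit83,CV85} (see \cite[Chapter~9]{AHV95}): it is
undecidable whether a set of ordinary, constant-free fds and ids implies a given fd
on all finite databases.

\begin{theorem}\label{thm:undec}
For sets $\Sigma$ of fds and ids and queries with one subgoal, it is undecidable
(1) whether two queries are equivalent under $\Sigma$, and (2) whether an input has
an admissible rewriting that is cheaper than its query.
\end{theorem}

\begin{proof}
Take an implication instance $(\Sigma_0,\sigma)$, where $\sigma$ is
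$r(\bar u)\wedge r(\bar u')\to X=Y$ with $X,Y$ distinct. Let $\bar w$ list the
variables of $\sigma$, and let $p$ be a new relation name. Form $\Sigma$ by adding
the ids $p(\bar w)\to r(\bar u)$ and $p(\bar w)\to r(\bar u')$ to $\Sigma_0$. Let
$Q$ be $q(X,Y)\from p(\bar w)$.

Any violation of $\sigma$ can be recorded as a tuple of $p$. So $\Sigma_0$ implies
$\sigma$ exactly when all answers to $Q$ on $\Sigma$-databases have equal
components. This says that $Q$ is equivalent under $\Sigma$ to
$q(X,X)\from p(\bar w)$, which proves (1).

For (2), let $L=1$ and let every relation of $\D$ consist of one all-zero tuple.
If $\Sigma_0$ implies $\sigma$, the view $v(X)\from p(\bar w)$ gives the admissible
rewriting $q(X,X)\from v(X)$. It costs $1$, and $Q$ costs at least $2$.

Conversely, an admissible rewriting returns $(0,0)$ on $\D$. Its views are
therefore nonempty, and so they have at most one column in total. Hence the
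rewriting has at most one variable. Its head has no constant, because it returns
$(1,1)$ on the all-one database. The head therefore repeats a variable, and
$\Sigma_0$ implies $\sigma$.
\end{proof}

Ordinary equivalence is decidable, so by (1) no computable substitute for unchase
satisfies the equivalence claim for this class. By (2), no algorithm does what the
main theorem promises.

\section{Restoring Completeness by Reduction}

We keep the two moves of unchase, deleting a subgoal and equating terms, but allow
them whenever they preserve the meaning of the query.

\begin{definition}[Reduction]
A \emph{reduction step} deletes one subgoal, or replaces one variable throughout
the query by another of its variables or by a constant. The result must be a safe
query equivalent to the original under $\Sigma$. A query is \emph{reduced} if no
step applies. We write $Q_{r,\Sigma}$ for any reduced query obtained from $Q$ by
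such steps.
\end{definition}

Each step lowers the total number of subgoals and variables. So $Q_{r,\Sigma}$
exists, and has no more subgoals or variables than $Q$. A reduced query is in
particular minimized. In Example~\ref{ex:id}, replacing $U$ by $Z$ and deleting two
subgoals reduces $Q$ to $Q_0$.

For tgds, only the constants of $Q$ and $\Sigma$ need be tried, so reduction takes
polynomially many tests of $\equiv_\Sigma$. These tests are decidable for acyclic
tgds by the chase, and for ids by~\cite{Ros11,BGO14}. The proofs below do not use
their decidability, and we do not claim the polynomial running time of unchase.

\subsection{Reduction for acyclic tgds}\label{sec:acyclic}

Give each atom of $\ch(P)$ a set of \emph{sources} in $P$. A subgoal of $P$ is its
own only source. An added atom inherits the sources of the atoms that triggered its
chase step, so all its sources have lower rank than it has. A variable of $P$ that
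occurs in an atom also occurs in one of its sources. By following the chase steps,
any match of $A\subseteq P$ in a $\Sigma$-database extends to all atoms whose
sources lie in $A$.

\begin{lemma}\label{lem:rank}
Let $\Sigma$ be an acyclic set of tgds, let $Q$ be reduced, and let
$P\equiv_\Sigma Q$. There are containment mappings $h:Q\to P$ and $g:P\to\ch(Q)$
with $gh(Q)=Q$.
\end{lemma}

\begin{proof}
By (H) there are containment mappings $h:Q\to\ch(P)$ and $g:P\to\ch(Q)$. For
$\alpha\in Q$, let $P_\alpha$ be the set of sources of $h(\alpha)$, and let
$Q_\alpha$ be the set of all sources of atoms in $g(P_\alpha)$.

A match of $\bigcup_\alpha Q_\alpha$ in a $\Sigma$-database, extended and composed
with $g$, gives a match of $\bigcup_\alpha P_\alpha$. That match, extended and
composed with $h$, gives a match of $Q$ with the same head values. Any subgoal
outside $\bigcup_\alpha Q_\alpha$ could therefore be deleted. Since $Q$ is reduced,
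$\bigcup_\alpha Q_\alpha=Q$.

Call $\alpha$ \emph{direct} if $h(\alpha)\in P$ and $gh(\alpha)\in Q$. In that case
$Q_\alpha=\{gh(\alpha)\}$ is one atom of the same rank as $\alpha$. Otherwise all
atoms of $Q_\alpha$ have lower rank than $\alpha$. Suppose some subgoal is not
direct, and let $\rho$ be the highest rank of such a subgoal. Then every subgoal of
rank $\rho$ equals $gh(\alpha)$ for a direct $\alpha$ of rank $\rho$, and there are
too few such $\alpha$. So all subgoals are direct, and $gh(Q)=Q$.
\end{proof}

\begin{theorem}[Corrected equivalence claim]\label{thm:equiv}
If $\Sigma$ is an acyclic set of tgds, then $P\equiv_\Sigma Q$ if and only if
$P_{r,\Sigma}\equiv Q_{r,\Sigma}$.
\end{theorem}

\begin{proof}
If $P\equiv_\Sigma Q$, Lemma~\ref{lem:rank} gives containment mappings in both
directions between the reduced queries. The converse holds because reduction
preserves $\equiv_\Sigma$.
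\end{proof}

Acyclicity is needed here. Under $a(X)\to b(X)$ and $b(X)\to a(X)$, the queries
$q(X)\from a(X)$ and $q(X)\from b(X)$ are both reduced.

\subsection{Reduction for ids}

Although reduced queries are not unique under cyclic ids, their join variables can
still be found in every equivalent query, and this is all that completeness needs.
We first build a finite substitute for the chase of one atom.

\begin{lemma}\label{lem:product}
For a set $\Sigma$ of tgds, an atom $\beta$, and a number $n$, there is a
$\Sigma$-database $M(\beta)$ containing $\beta$ with the following property. For
every set $B$ of at most $n$ atoms of $M(\beta)$, every match of $\beta$ in a
$\Sigma$-database extends to $B$.
\end{lemma}

\begin{proof}
Let $C$ be a finite nonempty set of constants that includes those of $\Sigma$ and
$\beta$. Up to renaming the variables outside $\beta$, there are finitely many sets
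of at most $n$ atoms with constants in $C$. Let $B_1,\dots,B_l$ be those to which
some match fails to extend, say the match $\gamma_j$ of $\beta$ in the
$\Sigma$-database $\D_j$. Let $\D_0$ consist of all atoms over $C$ and the
variables of $\beta$, and let $\gamma_0$ be the identity.

Let $M(\beta)$ be the direct product $\D_0\times\dots\times\D_l$. For $t$ a
variable of $\beta$ or a member of $C$, give the element
$(\gamma_0t,\dots,\gamma_lt)$ the name $t$. The first coordinate keeps these
elements distinct. Name all other elements by fresh variables.

The product contains $\beta$. It satisfies $\Sigma$, since witnesses for a tgd can
be chosen in each coordinate. It contains no renamed copy of a $B_j$, because the
$j$th projection would extend $\gamma_j$ to that copy.
\end{proof}

A \emph{join variable} of a query is a variable that occurs in the head or in two
different subgoals.

\begin{lemma}\label{lem:key}
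Let $\Sigma$ be a set of ids or an acyclic set of tgds. Let $Q$ be reduced, with
set of join variables $J$, and let $P\equiv_\Sigma Q$. There are a map $s$ from the
subgoals of $Q$ to those of $P$, and an injection $h$ from $J$ to the variables of
$P$, such that:
\begin{enumerate}
\item[(a)] $h$ carries the head of $Q$ to the head of $P$, and if $X\in J$ occurs in
a subgoal $\alpha$, then $h(X)$ occurs in $s(\alpha)$;
\item[(b)] every match of $Q$ in a $\Sigma$-database agrees on $J$ with $\delta h$,
for some match $\delta$ of $P$ in that database.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Acyclic tgds.} Take $h,g$ from Lemma~\ref{lem:rank} and put
$s(\alpha)=h(\alpha)$. Since $gh(Q)=Q$, the map $gh$ permutes the variables of $Q$.
So $h$ sends them to distinct variables, and (a) holds. Given a match $\gamma$ of
$Q$, extend the match $\gamma(gh)^{-1}$ to $\ch(Q)$ and compose it with $g$. This is
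the $\delta$ required in (b).

\emph{Ids.} Put $n=|P|+|Q|$. Choose $M(\beta)$ for each subgoal $\beta$ of $P$ or
$Q$, each with its own fresh variables, and write $M(A)=\bigcup_{\beta\in A}M(\beta)$.
An id has one atom on the left, so $M(A)$ satisfies $\Sigma$. Applying
Lemma~\ref{lem:product} to each $\beta\in A$ separately gives:
\begin{quote}
$(*)$ Every match of $A$ in a $\Sigma$-database extends to any set of at most $n$
atoms of $M(A)$.
\end{quote}
By (H) there are homomorphisms $h:Q\to M(P)$ and $g:P\to M(Q)$ that carry head to
head. Choose subgoals $s(\alpha)\in P$ and $t(\beta)\in Q$ with
$h(\alpha)\in M(s(\alpha))$ and $g(\beta)\in M(t(\beta))$. For each $\beta\in P$,
Lemma~\ref{lem:product} extends the match $g$ of $\beta$ in $M(t(\beta))$ to the
atoms $h(\alpha)$ with $s(\alpha)=\beta$. These extensions involve disjoint sets of
fresh variables, so they combine. We obtain a homomorphism $f=gh:Q\to M(Q)$ that
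fixes the head and has $f(\alpha)\in M(ts(\alpha))$ for every $\alpha$.

We now use each kind of reduction step once.
\begin{itemize}
\item \emph{The map $ts$ permutes the subgoals of $Q$.} If it missed $\alpha_0$, then
$f(Q)\subseteq M(Q\setminus\{\alpha_0\})$. By $(*)$ we would have
$Q\setminus\{\alpha_0\}\sqsubseteq_\Sigma Q$, so $\alpha_0$ could be deleted.
\item \emph{The map $f$ sends the variables of $Q$ to distinct variables.} Otherwise
$f(X)=f(u)$, where $u$ is a constant or another variable of $Q$. Let $Q[X/u]$ be the
result of replacing $X$ by $u$. Then $f$ maps $Q[X/u]$ into $M(Q)$ and carries its
head to that of $Q$. By $(*)$, $Q\sqsubseteq_\Sigma Q[X/u]\sqsubseteq Q$, so $X$
could be replaced.
\end{itemize}
Hence $s$ is injective, and $h$ too sends the variables of $Q$ to distinct variables.

Suppose $X$ occurs in two subgoals $\alpha\ne\alpha'$. Then $h(X)$ occurs in both
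$M(s(\alpha))$ and $M(s(\alpha'))$. It is therefore not fresh, and it occurs in both
$s(\alpha)$ and $s(\alpha')$. The image of a head variable is not fresh either, so
(a) holds. The same reasoning for $f$ and $ts$ gives $f(J)\subseteq J$. Thus $f$
permutes $J$.

For (b), fix a $\Sigma$-database, and let $T$ be the finite set of restrictions to $J$
of the matches of $Q$ in it. By $(*)$, a match $\gamma$ of $Q$ extends to
$g(P)\cup f(Q)$. Then $\gamma g$ is a match of $P$, and $\gamma f$ is a match of $Q$.
So $\tau\mapsto\tau f$ maps $T$ into $T$. This map is injective because $f$ permutes
$J$, and hence it is onto. Every member of $T$ is therefore the restriction of some
$\gamma f=(\gamma g)h$.
\end{proof}

\subsection{Completeness of \cg}\label{sec:main}

\begin{theorem}[Corrected main theorem]\label{thm:main}
Let $\Sigma$ be a set of ids or an acyclic set of tgds, and let $Q$ be any conjunctive
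query. For size-monotonic costs and rewritings with distinct view names, \cg\ run on
$Q_{r,\Sigma}$ is sound and complete.
\end{theorem}

\begin{proof}
Soundness is Proposition~\ref{prop:sound}. For completeness we may assume that $Q$ is
reduced, so that $Q'=Q$. Let its head be $q(\bar x)$. Let $R$ be an admissible
rewriting as in~\eqref{eq:R}, and apply Lemma~\ref{lem:key} to
$P=R^{exp}=P_1\cup\dots\cup P_k$.

Split $Q$ into disjoint, possibly empty parts $Q_1,\dots,Q_k$ with
$s(Q_i)\subseteq P_i$. Let $\bar Y_i$ list the variables of $Q_i$ that also occur in
the head or in another part. These are join variables. Let $W_i$ be the candidate
view with head $w_i(\bar Y_i)$ and with all of $Q$ as its body, and put
\[
R':\quad q(\bar x)\from w_1(\bar Y_1),\dots,w_k(\bar Y_k).
\]
Sending each part $Q_i$ to its copy in the expansion of $w_i(\bar Y_i)$ is a
containment mapping from $Q$ to $R'^{\,exp}$.

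It remains to compare sizes. Let $X$ be in $\bar Y_i$. By (a), $h(X)$ occurs in $P_i$,
and also in the head of $P$ or in some $P_j$ with $j\ne i$. So it is not a fresh
variable of $P_i$, and it occurs in $\bar t_i$. As $h$ is injective, $h(\bar Y_i)$
picks out distinct columns of $V_i$. By (b), every tuple of $W_i(\D)$ equals
$\delta h(\bar Y_i)$ for a match $\delta$ of $P$, and $\delta(\bar t_i)\in V_i(\D)$.
Thus $W_i(\D)$ is contained in the projection of $V_i(\D)$ on those columns, and is no
larger than $V_i(\D)$. So $R'$ dominates $R$, fits in $L$, and is accepted.
\end{proof}

The assumption on view names cannot be dropped, even without self-joins. Let $\Sigma$
be the two ids saying that the binary relations $a$ and $b$ are equal, and take the
reduced query $q(X,Y)\from a(X,U),b(Y,W)$. With $a=b=\{(1,1)\}$ and $L=1$, the view
$v(X)\from a(X,U)$ answers the query if it is used twice. An accepted rewriting would
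need two stored columns.

The rewriting $R'$ may contain \emph{filtering} views, whose subgoals can be deleted
without losing equivalence. The procedure \cg\ does not reject them,
although~\cite{CG05} sets them aside. If such deletions never raise the cost, filtering
views can be avoided: delete one and repeat the construction. The number of subgoals
falls each time.

\subsection{Completeness in presence of fds}\label{sec:fds}

With fds, Example~\ref{ex:fd} shows that the acceptance test has to use $\Sigma$.
Example~\ref{ex:key} shows that the views may need relations that the query does not
mention. When the tgds are acyclic, these two changes suffice.

\begin{theorem}\label{thm:fds}
Let $\Sigma$ consist of fds and an acyclic set of tgds, and let $Q$ be a conjunctive
query whose chase does not fail. For size-monotonic costs and rewritings with distinct
view names, \cgS\ run on $\ch(Q)$ is sound and complete. If $\Sigma$ has only fds, this
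input is $Q_{u,\Sigma}$.
\end{theorem}

\begin{proof}
Soundness is immediate from the acceptance test. Let $Q'$ be the minimized chase, and
let $R$ be admissible as in~\eqref{eq:R}. By (H) there is a containment mapping from
$R^{exp}$ to $\ch(Q)$, and hence a containment mapping $g:R^{exp}\to Q'$. Let $\bar Y_i$
list the variables of $g(\bar t_i)$. Define $W_i$ and $R'$ as in the previous proof, with
$Q'$ in place of $Q$.

On any database, a match $\gamma$ of $Q'$ gives a match $\gamma g$ of $R^{exp}$. So for
each tuple $\gamma(\bar Y_i)$ of $W_i$, the tuple $\gamma g(\bar t_i)$ belongs to $V_i$.
This has two consequences. First, $W_i(\D)$ is contained in a projection of $V_i(\D)$, so
$R'$ dominates $R$. Second, if $\tau$ is a match of $R'$, then $\tau g$ is a match of $R$
with the same answer. Therefore
$Q'\sqsubseteq R'^{\,exp}\sqsubseteq R^{exp}\equiv_\Sigma Q'$, and $R'$ is accepted.
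\end{proof}

Under the conventions of Section~\ref{sec:views}, this also proves the chase-based
statement \cite[Theorem~3.3]{CG05}, read with the test under $\Sigma$, without its
restriction on self-joins.

\section{Conclusions; Future Work}

The unchase method is sound but not complete. For one query, size-monotonic costs, and
rewritings that use each view once, reduction makes \cg\ complete under ids and under
acyclic tgds. With fds and acyclic tgds, the chase and a test under $\Sigma$ do the same.
In each case projections of a single query body supply all the views that are needed.
With fds and arbitrary ids the problem is undecidable.

Two questions remain. One is to identify the sets of dependencies for which a reduced
query can be reached by inexpensive syntactic steps. The other is to bound how much of
the chase the views need when keys and acyclic ids occur together.

\end{document}
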